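# Planning with post-decision states: sweep complexity analysis

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Post-decision states are a classical device of dynamic programming (Powell, 2011), and Wan (n.d.) brought them into the UCRL2 algorithm of Jaksch et al. (2010). A Markov decision process (MDP) of this kind has $S=|\mathcal S|$ pre-decision states, $A=|\mathcal A|$ actions and $Y=|\mathcal Y|\ge2$ post-decision states. Action $a$ in state $s$ earns $r(s,a)\in[0,1]$ and leads to $y=f(s,a)$. The next state is then drawn from $p(\cdot|y)$.

In an *extended* MDP, the planner may replace $p(\cdot|y)$ by any distribution in

$$\mathcal C_y=\{q:\ \|q-p(\cdot|y)\|_1\le\beta(y)\},\qquad \beta(y)\in[0,2].$$

We call the MDP *plain* if all the radii vanish. The Bellman operator acts on $u\in\mathbb R^{\mathcal Y}$ by

$$\mathcal Tu(y)=\max_{q\in\mathcal C_y}\sum_s q(s)V_u(s),\qquad V_u(s)=\max_a\{r(s,a)+u(f(s,a))\}.\tag{1}$$

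An *$\varepsilon$-solution* is a pair $(\rho,u)$ such that

$$|\mathcal Tu(y)-u(y)-\rho|\le\varepsilon\quad\text{for all }y.\tag{2}$$

Iterating (2) shows that $\rho$ is within $\varepsilon$ of the optimal gain $\rho^*$, and that the maximizers in (1) achieve gain at least $\rho^*-2\varepsilon$.

Wan points out that post-decision values make each step of extended value iteration cheaper. Each step still reads all the pre-decision states, which is the main expense when $S\gg Y$. We ask **how many times a planner has to read the pre-decision states**.

The input has one record for each $s$. It contains the *menu* $(r(s,a),f(s,a))_{a\in\mathcal A}$ and the nonzero probabilities $p(s|y)$. A *sweep* reads the records in a fixed, arbitrary order. We show that the number of sweeps need not grow with $S$, $A$ or $Y$, and need only be logarithmic in the diameter and in $1/\varepsilon$. The remaining time and memory are polynomial in $Y$ and in the number of bits of precision.

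### 1.1 Examples

- *Inventory with a random order book*: the post-decision state is the stock level. The pre-decision state also lists the day's orders and prices, so a few stock levels come with a very large number of menus.
- *Optimistic planning*: in each episode of Wan's algorithm, $p$ is the empirical kernel and $\beta$ is the confidence radius. An episode starting at time $t$ needs accuracy of order $t^{-1/2}$.
- *A slow chain*: take one action and two states with rewards $0$ and $1$. Each has its own post-decision state, and the chain switches with probability $1/D$, where $D\ge4$. Started from zero, value iteration has a residual of span $(1-2/D)^i$ at step $i$. It therefore uses order $D\log(1/\varepsilon)$ sweeps.

### 1.2 Main results and contributions

Let $Z$ be the number of nonzero entries of $p$. Put $N=SA+Z$ for a plain MDP and $N=SA+AZ$ for an extended MDP. In both cases $N=O(SAY)$, which is Wan's bound for a single iteration. The diameter $D(M)$ and the model of computation are defined in Section 1.3. We write $\operatorname{sp}(u)=\max u-\min u$.

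**Theorem 1.** *Let $M$ be a plain or extended MDP with $L$-bit data. Given $D\ge D(M)$, an integer $\kappa\ge Y$ and $\varepsilon,\delta\in(0,1/2)$, the algorithm of Section 2 returns, with probability at least $1-\delta$, an $\varepsilon$-solution with $\operatorname{sp}(u)\le D(M)+\varepsilon$. It makes*

$$P=O\left(1+\frac{\log(D/\varepsilon)}{\log\kappa}\right)$$

*sweeps. Its running time is*

$$O(PN)+\operatorname{poly}\left(\kappa,L,\log\frac{D}{\varepsilon\delta}\right),$$

*and its working memory is bounded by the polynomial term.*

**Corollary 2.** *(i) There is an absolute constant $c>0$ with the following property. If $Y\le N^c$, $L=O(\log N)$, and a bound $D\ge D(M)$ with $D/\varepsilon\le N^{O(1)}$ is given, then an $\varepsilon$-solution can be found in time $O(N)$ with probability at least $1-1/N$.*

*(ii) Let $t\ge2$. Suppose that $f$ is onto, all radii are at least $t^{-1/2}$, and $L=O(\log t)$. Without knowing the diameter, one can find, with probability at least $1-\delta$, a vector $u$ with*

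$$\operatorname{sp}(\mathcal Tu-u)<t^{-1/2},\qquad \operatorname{sp}(u)\le D(M)+1$$

*in time $O(N\log t)+\operatorname{poly}(Y,\log(t/\delta))$.*

For plain MDPs, part (i) is linear in the input size. Part (ii) meets the stopping rule of UCRL2 in an episode starting at time $t$, once the radii and optimistic rewards are rounded up to $O(\log t)$ bits.

Earlier methods pay a polynomial factor in the horizon, in $S$, or in $Y$.

- For ordinary MDPs with discount $\gamma$, variance-reduced value iteration takes nearly linear time plus $\tilde O(SA/(1-\gamma)^2)$ (Sidford et al., 2018; Jin et al., 2024).
- Interior point methods depend polylogarithmically on the horizon, but take time $\tilde O(S^2A+S^{2.5})$ (van den Brand et al., 2021).
- A cutting-plane method on the post-decision values uses $O(Y\log(YD/\varepsilon))$ sweeps (Lee et al., 2015).

To our knowledge, Theorem 1 is the first bound in which the dependence on $Y$ is additive and the dependence on the horizon is polylogarithmic. Its trade-off between sweeps and memory cannot be improved in general.

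**Theorem 3.** *Let $D\ge4$, $0<\varepsilon\le1/8$ and $\mu\ge\log_2(D/\varepsilon)$. Consider a randomized algorithm that keeps at most $\mu$ bits between records. Suppose that it estimates $\rho^*$ within $\varepsilon$, with probability at least $2/3$, on every plain MDP with diameter at most $D$ and $Y,A,L\le3\log_2(D/\varepsilon)$. Then in the worst case it makes*

$$\Omega\left(1+\frac{\log(D/\varepsilon)}{\log\mu}\right)$$

*sweeps.*

For these $D$ and $\varepsilon$, take the class of MDPs with diameter at most $D$, at most $Y$ post-decision states and $L$-bit data, where $Y,L\ge3\log_2(D/\varepsilon)$. Allow $\mu\ge(YL)^C$ bits, for a large absolute constant $C$. Choosing $\kappa$ to be a small power of $\mu$, the two theorems show that the optimal number of sweeps is

$$\Theta\left(1+\frac{\log(D/\varepsilon)}{\log\mu}\right).$$

### 1.3 Preliminaries

**Definition 4.** *A policy $\pi:\mathcal S\to\mathcal A$ and a kernel $q$ with $q(\cdot|y)\in\mathcal C_y$ define a Markov chain on $\mathcal Y$. Let $T_{y'}$ be its hitting time of $y'$. The* diameter *is*

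$$D(M)=\max_{y\ne y'}\ \inf_{\pi,q}\ \mathbb E^{\pi,q}_y[T_{y'}].$$

Here and in (1), the action is chosen after $s$ is seen. Wan's Definition 2 and the update in Wan's Figure 2 index actions by $y$, whereas the policy returned there depends on $s$. We follow the latter convention, which is the usual one.

The data have *$L$ bits* if the rewards and radii are multiples of $2^{-L}$ and each row of $p$ has a common denominator at most $2^L$. We charge unit cost for arithmetic on integers of $O(L+\log(\kappa D/\varepsilon))$ bits, and for drawing a uniform integer from a range of that size.

We use two outside results. The first is that rational linear programs can be solved exactly in polynomial time (Khachiyan, 1979). The second concerns pointer chasing. Alice and Bob hold maps $g_{\rm A}$ and $g_{\rm B}$ from $\{0,\dots,K-1\}$ to itself. Put $g_l=g_{\rm A}$ for odd $l$ and $g_l=g_{\rm B}$ for even $l$, and let $z_0=0$ and $z_l=g_l(z_{l-1})$.

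**Theorem 5** (Yehudayoff, 2020, improving Nisan and Wigderson, 1993)**.** *There is a constant $c_0\in(0,1]$ with the following property. If a randomized protocol has at most $k-1$ messages, starts with Alice, and finds the parity of $z_k$ with probability at least $2/3$ on every input, then it communicates at least $c_0K/k-k\log_2K$ bits.*

## 2 Planning algorithm with post-decision states

The algorithm solves a convex program in rounds. Each round spends two sweeps on building a small model of the program. Linear programs over this model then determine where the next model must be accurate and where it will be centered.

### 2.1 Write Bellman's equation as a convex program

Round $\kappa$ up to a power of two, and let $R$ be the least power of two that is at least $D+1$. Let $\lambda$, and then $\zeta$, be the largest powers of two satisfying

$$\lambda\le\frac{\varepsilon}{8D},\qquad \zeta\le\frac{\lambda\varepsilon}{4Y}.$$

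Put $\gamma=1-\lambda$, and let $\bar u$ denote the mean of the coordinates of $u$. For a plain MDP, take $x=u$, $n=Y$ and

$$G_y(x)=\gamma\sum_sp(s|y)V_u(s)+\lambda\bar u-u(y).$$

For an extended MDP, take $x=(u,\theta)$, $n=2Y$, $\alpha_y=\beta(y)/2$ and

$$G_y(x)=\gamma\Big(\alpha_y\max_sV_u(s)+\sum_sp(s|y)\max\{V_u(s),\theta_y\}-\alpha_y\theta_y\Big)+\lambda\bar u-u(y).$$

Set $Q=[0,R]^n$, $G=\max_yG_y$ and $G^*=\min_QG$. Fix a minimizer $x^*$.

**Lemma 6.** *Suppose that $x\in Q$ and $G(x)\le G^*+\zeta$. Let $u$ consist of the first $Y$ coordinates of $x$. Then $(G(x)/\gamma,u)$ is an $\varepsilon$-solution, and $\operatorname{sp}(u)\le D(M)+\varepsilon$.*

*Proof.* Define $F_y(u)=\gamma\mathcal Tu(y)+\lambda\bar u-u(y)$. This function is unchanged when a constant is added to $u$. In the plain case, $G_y=F_y$.

In the extended case we eliminate $\theta$ by the formula of Rockafellar and Uryasev (2000). A distribution lies in $\mathcal C_y$ exactly when it can be written as $\nu+\nu'$, where $0\le\nu\le p(\cdot|y)$ has mass $1-\alpha_y$ and $\nu'\ge0$ has mass $\alpha_y$. The best $\nu'$ is concentrated on a maximizer of $V_u$. Moreover,

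$$\sum_s\nu(s)V_u(s)\le(1-\alpha_y)\theta_y+\sum_sp(s|y)(V_u(s)-\theta_y)^+=\sum_sp(s|y)\max\{V_u(s),\theta_y\}-\alpha_y\theta_y.$$

Equality holds when $\nu$ fills the states in decreasing order of $V_u$ and $\theta_y$ is the value at which it stops. Hence

$$G_y(u,\theta)\ge F_y(u),\quad\text{with equality for some }\theta_y\in[\min V_u,\max V_u].\tag{3}$$

Let $u^\gamma$ be the fixed point of the contraction $\gamma\mathcal T$. It satisfies $0\le u^\gamma\le1/\lambda$. Since rewards are nonnegative, $\gamma^tu^\gamma(y_t)$ is a bounded supermartingale for every chain in Definition 4. Therefore

$$u^\gamma(y)\ge\mathbb E_y[\gamma^{T_{y'}}]\,u^\gamma(y')\ge(1-\lambda\mathbb E_yT_{y'})\,u^\gamma(y')\ge u^\gamma(y')-\mathbb E_yT_{y'},$$

so $\operatorname{sp}(u^\gamma)\le D(M)$. Also, $F_y(u^\gamma)=\lambda\overline{u^\gamma}$ for every $y$.

Given any $u$, shift it so that $u\ge u^\gamma$ with equality at some $y_0$. Monotonicity of $\mathcal T$ gives

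$$\max_yF_y(u)\ge F_{y_0}(u)\ge\lambda\bar u\ge\lambda\overline{u^\gamma}+\frac\lambda Y\operatorname{sp}(u-u^\gamma).\tag{4}$$

The vector $u^\gamma-\min u^\gamma$ lies in $[0,D]^Y$, and its optimal $\theta$ in (3) lies in $[0,D+1]^Y$. Thus (3) and (4) imply $G^*=\lambda\overline{u^\gamma}$.

For the vector $u$ in the statement, (3) and (4) now give $\operatorname{sp}(u-u^\gamma)\le Y\zeta/\lambda\le\varepsilon/4$. This proves the span bound. It also shows that $\mathcal Tu-u$ and $\mathcal Tu^\gamma-u^\gamma$ differ by at most $\varepsilon/4$ in each coordinate. Finally,

$$\Big\|\mathcal Tu^\gamma-u^\gamma-\frac{G^*}\gamma\Big\|_\infty=\frac\lambda\gamma\big\|u^\gamma-\overline{u^\gamma}\big\|_\infty\le\frac\varepsilon4,\qquad 0\le\frac{G(x)-G^*}\gamma\le\frac\varepsilon4.$$

Adding the three errors gives (2). □

Call $\phi(x)=\max_{i\in I_\phi}(c_{\phi i}+x_i)$ a *form*. In both cases,

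$$G_y(x)=\ell_y\cdot x+\sum_\phi w_{y\phi}\phi(x),\qquad \|\ell_y\|_1\le2,\qquad w_{y\phi}\ge0,\qquad 0<\sum_\phi w_{y\phi}\le2.\tag{5}$$

In particular, $G_y$ is convex and $4$-Lipschitz in the maximum norm.

In the plain case, the record of $s$ supplies the single form $V_u(s)$. In the extended case, it supplies a form with at most $A+1$ terms for each $y$ with $p(s|y)>0$. The remaining form $\max_sV_u(s)$ has at most $Y$ terms, and we store it after a preliminary sweep. While reading a menu, we keep only the best action for each post-decision state. A sweep thus lists all forms and nonzero weights in time $O(N)$, holding $O(Y)$ numbers at a time.

### 2.2 Construct a small model

Set

$$J=n(n-1),\qquad \tau=\frac1{4\kappa},\qquad \xi=\frac{\tau\zeta}8,\qquad \eta=\frac\tau{4J},\qquad \Delta_t=\frac{8R}{\kappa^t}.$$

Let $t_*$ be the first $t$ with $\Delta_t\le\zeta$, and put

$$m=\left\lceil\frac2{\eta^2}\left(n\ln\Big(1+\frac{8R}{\eta\xi}\Big)+\ln\frac{2Yt_*}\delta\right)\right\rceil.$$

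Round $t$ starts with a center $x_t\in Q$ and a region

$$B_t=\{x\in Q:\ x_i-x_j\le d_t(i,j)\text{ for all }i,j\},\qquad d_t(i,i)=0.$$

We omit $t$ from the notation for the quantities below. For each form $\phi$, let $j=j_\phi$ be the first index attaining its maximum at $x_t$, and define

$$\psi_\phi(x)=\phi(x)-c_{\phi j}-x_j,\qquad \sigma_\phi=\xi+\max_{i\in I_\phi}\{c_{\phi i}-c_{\phi j}+d_t(i,j)\}.$$

Thus $\psi_\phi(x)$ is the loss at $x$ from keeping the choice that is best at the center. We have $\psi_\phi\ge0$ everywhere, $\psi_\phi\le\sigma_\phi$ on $B_t$, and $\sigma_\phi\ge\xi$. Put

$$\Lambda_y(x)=\ell_y\cdot x+\sum_\phi w_{y\phi}(c_{\phi j_\phi}+x_{j_\phi}),\qquad \Sigma_y=\sum_\phi w_{y\phi}\sigma_\phi,\qquad e_y=\frac{\Sigma_y}{2J}.$$

The function $\Lambda_y$ is affine and $4$-Lipschitz, and

$$G_y=\Lambda_y+\sum_\phi w_{y\phi}\psi_\phi,\qquad \Lambda_y(x_t)=G_y(x_t).\tag{6}$$

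We compute the affine part exactly and sample the rest.

> **Input:** The center $x_t$ and the bounds $d_t$.
>
> 1. In a first sweep, accumulate $\Sigma_y$ and the coefficients of $\Lambda_y$ for every $y$.
> 2. For every $y$, draw $m$ independent uniform points of $[0,\Sigma_y)$ and sort them.
> 3. In a second sweep, lay intervals of lengths $w_{y\phi}\sigma_\phi$ end to end for every $y$. Store the forms $\phi_{y1},\dots,\phi_{ym}$ whose intervals contain the points.
>
> **Return** the convex functions
> $$\hat G_y(x)=\Lambda_y(x)+\frac{\Sigma_y}m\sum_{l=1}^m\frac{\psi_{\phi_{yl}}(x)}{\sigma_{\phi_{yl}}}-\frac{\tau e_y}2.$$

Figure 1: Model construction.

The interval lengths in each row have a common denominator, so step 2 only requires uniform integers.

**Lemma 7.** *With probability at least $1-\delta$, every round $t<t_*$ satisfies*

$$G_y(x)-\tau e_y\le\hat G_y(x)\le G_y(x)\qquad\text{for all }y\text{ and all }x\in B_t.\tag{7}$$

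*Proof.* Condition on the earlier rounds and fix $y$. The sampled forms are independent, and each equals $\phi$ with probability $w_{y\phi}\sigma_\phi/\Sigma_y$. The function $X_\phi=\min\{1,\psi_\phi/\sigma_\phi\}$ takes values in $[0,1]$ and is $(2/\xi)$-Lipschitz.

At a fixed point, Hoeffding's inequality bounds by $2e^{-m\eta^2/2}$ the probability that the sample mean of $X_\phi$ is more than $\eta/2$ from its expectation. Apply this on the grid of mesh $\eta\xi/8$ in $Q$, which has at most $(1+8R/(\eta\xi))^n$ points. The total failure probability is at most $\delta/(Yt_*)$.

Rounding a point to this grid changes the sample mean and the expectation by at most $\eta/4$ each. Outside the failure event, the deviation is therefore at most $\eta$ throughout $Q$.

On $B_t$ the truncation is inactive, so the expectation is $\Sigma_y^{-1}\sum_\phi w_{y\phi}\psi_\phi(x)$. Since $\eta\Sigma_y=\tau e_y/2$, equation (6) gives (7). A union bound over rows and rounds finishes the proof. □

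### 2.3 Find the next region and its center

The next region is given by the extreme values of the differences $x_i-x_j$ on a level set of the model. The next center is the average of points attaining these values. We also maintain a point $v_t$, which becomes the answer.

> **Initialization:** Set $x_0=v_0=0$ and $d_0(i,j)=R$ for $i\ne j$.
>
> **For** $t=0,\dots,t_*-1$ **do**
>
> 1. Construct the functions $\hat G_y$ as in Figure 1.
> 2. Compute $\hat g_t=\min_{x\in B_t}\max_y\hat G_y(x)$. Set $h_t=\hat g_t+2\tau\Delta_t$ and
> $$U_t=\{x\in B_t:\ \hat G_y(x)\le h_t\text{ for all }y\}.$$
> 3. For each ordered pair $i\ne j$, find a maximizer $z^{ij}$ of $x_i-x_j$ on $U_t$. Obtain $d_{t+1}(i,j)$ by rounding the maximum up to a multiple of $\xi$.
> 4. Put $\bar z=J^{-1}\sum_{i\ne j}z^{ij}$. Obtain $x_{t+1}$ by rounding its coordinates down to multiples of $\xi$.
> 5. Set $v_{t+1}=(1-\tau)x_{t+1}+\tau v_t$.
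>
> Evaluate $G(v_{t_*})$ in one more sweep. **Return** $G(v_{t_*})/\gamma$ and the first $Y$ coordinates of $v_{t_*}$.

Figure 2: Planning algorithm.

Steps 2 and 3 are linear programs, with one auxiliary variable for each sampled form. They are feasible even if (7) fails, because $U_t$ contains the minimizer from step 2 and $U_t\subseteq B_{t+1}$. All the points $x_t$ and $v_t$ lie in $Q$.

## 3 Complexity analysis

### 3.1 Upper bound

The model error $\tau e_y$ can be much larger than the current optimality gap. The next lemma shows that a row can have a large error only if it has a comparable amount of slack at the center. Primes denote the quantities of Section 2.2 defined by $x_{t+1}$ and $d_{t+1}$.

**Lemma 8.** *If (7) holds in round $t$, then for every $y$,*

$$G_y(x_{t+1})+2e'_y\le h_t+\tau e_y+6\xi.$$

*Proof.* Fix a form $\phi$. Let $j=j'_\phi$, and let $i$ attain the maximum in the definition of $\sigma'_\phi$. If $i=j$, then $\sigma'_\phi=\xi$. Otherwise step 3 gives

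$$\sigma'_\phi\le2\xi+c_{\phi i}+z^{ij}_i-c_{\phi j}-z^{ij}_j\le2\xi+\psi'_\phi(z^{ij}).$$

Since $\psi'_\phi\ge0$, in both cases

$$\sigma'_\phi\le2\xi+\sum_z\psi'_\phi(z),$$

where $z$ runs over the $J$ points of step 3, counted with multiplicity. Multiply by $w_{y\phi}$ and sum over $\phi$. By (5), (6) and the fact that $\Lambda'_y$ is affine,

$$\Sigma'_y\le4\xi+\sum_z\big(G_y(z)-\Lambda'_y(z)\big)=4\xi+\sum_zG_y(z)-J\Lambda'_y(\bar z).\tag{8}$$

Each $z$ lies in $U_t\subseteq B_t$, so (7) gives $G_y(z)\le h_t+\tau e_y$. Also,

$$\Lambda'_y(\bar z)\ge\Lambda'_y(x_{t+1})-4\xi=G_y(x_{t+1})-4\xi.$$

Substitute these two bounds into (8) and divide by $J\ge2$. □

The point $v_t$ carries this slack from one round to the next.

**Lemma 9.** *Suppose that (7) holds in every round. Then for $0\le t\le t_*$, with $e_y$ defined by $x_t$ and $d_t$,*

$$x^*\in B_t\qquad\text{and}\qquad G_y(v_t)+e_y\le G^*+\Delta_t\quad\text{for all }y.\tag{9}$$

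*Proof.* At $t=0$ we have $B_0=Q$. Since $x_0=0$, the index $j_\phi$ maximizes $c_{\phi i}$. Hence $\sigma_\phi\le R+\xi\le2R$ and $e_y\le R$. The Lipschitz bound gives $G_y(0)\le G^*+4R$, so (9) holds.

Assume (9) for some $t<t_*$. We first locate the level $h_t$. Since $x^*\in B_t$, inequality (7) gives $\hat g_t\le G^*$. Let $\hat x$ be the minimizer in step 2. By convexity, (7) and (9),

$$\begin{aligned}
G_y\big((1-\tau)\hat x+\tau v_t\big)&\le(1-\tau)(\hat g_t+\tau e_y)+\tau(G^*+\Delta_t-e_y)\\
&\le(1-\tau)\hat g_t+\tau(G^*+\Delta_t).
\end{aligned}$$

The maximum of the left side over $y$ is at least $G^*$. Thus $G^*-\hat g_t\le\tau\Delta_t/(1-\tau)\le2\tau\Delta_t$, and

$$G^*\le h_t\le G^*+2\tau\Delta_t.\tag{10}$$

It follows that $\hat G_y(x^*)\le G^*\le h_t$ for all $y$. Hence $x^*\in U_t\subseteq B_{t+1}$.

Next, convexity, Lemma 8, (9) and (10) give

$$\begin{aligned}
G_y(v_{t+1})&\le(1-\tau)(h_t+\tau e_y+6\xi-2e'_y)+\tau(G^*+\Delta_t-e_y)\\
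&\le G^*+3\tau\Delta_t+6\xi-e'_y.
\end{aligned}$$

Here we used $2(1-\tau)\ge1$. Since $\Delta_t>\zeta$, we have $6\xi\le\tau\Delta_t$. The identity $4\tau\Delta_t=\Delta_{t+1}$ completes the induction. □

*Proof of Theorem 1.* By Lemmas 7 and 9, $G(v_{t_*})\le G^*+\zeta$ with probability at least $1-\delta$. Lemma 6 then proves correctness.

There are at most $2t_*+2$ sweeps. Since $8R/\zeta=O(YD^2/\varepsilon^2)$ and $\kappa\ge Y$,

$$t_*=\left\lceil\frac{\log(8R/\zeta)}{\log\kappa}\right\rceil=O\left(1+\frac{\log(D/\varepsilon)}{\log\kappa}\right).$$

Apart from copying the sampled forms, a sweep spends $O(1)$ operations on each term of a form and on each nonzero weight. This is $O(N)$ in total.

These operations involve only short integers. The entries of $x_t$ and $d_t$ are multiples of $\xi$ in $[-R,R]$. The entries of $v_{t_*}$ are multiples of $\xi\tau^{t_*}$, and

$$\tau^{-t_*}\le\kappa^{3t_*}\le(8\kappa R/\zeta)^3.$$

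The weights in each row have a common denominator of $O(L+\log(1/\lambda))$ bits, and their sum is at most $2$. All numbers used in a sweep therefore have $O(L+\log(\kappa D/\varepsilon))$ bits.

Between sweeps, a round stores $Ym$ forms with at most $n$ terms each and solves $J+1$ linear programs. Here $m=O(\kappa^2Y^5\log(\kappa D/(\varepsilon\delta)))$. The exact solutions have polynomial length, and they are rounded before the next round. This bounds the remaining time and memory by the stated polynomial. □

The proof also covers a prescribed $L$-bit discount $\gamma=1-\lambda\in(0,1)$, with no assumption on the diameter. Take $R\ge1+1/\lambda$. By (3) and (4), the vector $u-\bar u+G(v_{t_*})/\lambda$ is within $(Y+1)\zeta/\lambda\le\varepsilon$ of $u^\gamma$. The resource bounds then hold with $1/(1-\gamma)$ in place of $D$.

*Proof of Corollary 2.* For (i), take $\kappa=\lceil N^c\rceil$ and $\delta=1/(2N)$. Then $P=O(1)$, and the polynomial term is $O(N)$ if $c$ is small enough.

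For (ii), fix a target $y'=f(s,a)$ and put $\alpha=1/(2\sqrt t)$. Every $\mathcal C_y$ contains the mixture of $p(\cdot|y)$ and the point mass at $s$ with weights $1-\alpha$ and $\alpha$. The target can thus be hit with probability at least $\alpha$ at each step, so $D(M)\le2\sqrt t$. Apply Theorem 1 with $D=2\sqrt t$, $\varepsilon=1/(3\sqrt t)$ and $\kappa=Y$. □

### 3.2 Lower bound

We encode the binary digits of each pointer by post-decision states, and each table entry by a pre-decision state. The planner can avoid a trap unless chance follows the true sequence of pointers.

*Proof of Theorem 3.* Put $X=D/\varepsilon$. Let $K=2^b$ be the least power of two that is at least $3\mu^3/c_0$. Since $\mu\ge5$, we have $K\ge64$ and $b=O(\log\mu)$. Set

$$k=\left\lfloor\frac{\log_2X}{2b}\right\rfloor,\qquad H=\lfloor D\rfloor-1\ge D/2.$$

We show that the number $P$ of sweeps is at least $\max\{1,k/2\}$. This suffices, since that maximum is at least $(k+1)/4\ge(\log_2X)/(8b)$. One sweep is clearly necessary, so we may assume $k\ge3$.

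*The MDP.* Take an instance of pointer chasing. Write $[i]_j$ for the $j$-th binary digit of $i$, starting from the least significant one. The post-decision states are a *trap* and the triples

$$(l,j,c),\qquad 0\le l\le k,\quad 1\le j\le b,\quad c\in\{0,1\}.$$

Call a triple *true* if $[z_l]_j=c$, and *false* otherwise. The *top* triple $(k,1,1)$ is true exactly when $z_k$ is odd.

The pre-decision states are listed below. Every menu also offers the trap, and all actions of a state have the same reward. Actions are repeated so that $A=Y$.

| State | Menu | Reward |
|---|---|---|
| $s_{l,i}$, for $1\le l\le k$ and $0\le i<K$ | $(l-1,j,[i]_j)$ for $1\le j\le b$ | $1$ |
| Alice's home and Bob's home | the top triple | $1$ |
| wait | the trap only | $0$ |
| exit | all post-decision states | $0$ |

The kernel is as follows.

- From $(l,j,c)$ with $l\ge1$, draw $i$ uniformly. Go to $s_{l,i}$ if $[g_l(i)]_j=c$. Otherwise go to the home of the player who holds $g_l$.
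- From the true triples $(0,j,0)$, go to wait. From the false triples $(0,j,1)$, go to Alice's home.
- From the trap, go to exit with probability $1/H$ and to wait otherwise.

Any target can be reached through the trap in expected time at most $H+1\le D$. Moreover, $Y=2b(k+1)+1\le3\log_2X$, and each row has a common denominator at most $X$. The MDP therefore belongs to the class in the theorem.

*Even $z_k$.* A false triple of level $l\ge1$ never leads to $s_{l,z_{l-1}}$. Every other $s_{l,i}$ offers a false triple, because $i$ and $z_{l-1}$ differ in some digit. False triples of level zero lead home, and both homes offer the top triple, which is false. The planner can thus stay on false triples forever while earning reward $1$. Hence $\rho^*=1$.

*Odd $z_k$.* A true triple of level $l\ge1$ leads to $s_{l,z_{l-1}}$ with probability $1/K$. That state offers only true triples and the trap. True triples of level zero lead to the trap. Under any policy, the chain started at the top therefore hits the trap within $k+1$ steps with probability at least $K^{-k}$.

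From any triple, the chain reaches the top or the trap within $k+1$ steps. The expected time to hit the trap is thus at most

$$W=2(k+1)K^k<K^{2k}/8\le X/8.$$

Under any stationary policy, the mean return time to the trap is at most $1+W/H$. The trap therefore has stationary probability at least $H/(H+W)$. Each step from it earns zero, so

$$1-\rho^*\ge\frac H{H+W}\ge\min\Big\{\frac12,\frac H{2W}\Big\}>2\varepsilon.$$

An estimate of $\rho^*$ within $\varepsilon$ thus determines the parity of $z_k$.

*The protocol.* The record of $s_{l,i}$ depends only on $g_l$. The record of each home depends only on its owner's map, and the records of wait and exit are fixed. Put Alice's records and the fixed records first, followed by Bob's.

The players simulate $P$ sweeps by exchanging the memory of the algorithm. They send $2P$ messages of at most $\mu$ bits, the last of which is the answer. If $2P\le k-1$, they communicate at most $k\mu\le\mu^2$ bits. But $kb\le\mu$, so Theorem 5 requires at least

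$$c_0K/k-kb\ge3\mu^2-\mu>\mu^2$$

bits. Hence $P\ge k/2$. □

## 4 Discussion

The closest planning model is that of Boutilier et al. (2018), in which the set of available actions is random. They compress the value function by averaging over this set, and study value iteration, policy iteration and linear programming on the compressed values. Their exact methods focus on independent availabilities, and they treat arbitrary distributions approximately by sampling. Theorem 1 gives high accuracy for an arbitrary, explicitly listed distribution of menus.

Several ingredients of the algorithm are known. Computing a linear term exactly and sampling a correction is the idea of variance-reduced value iteration (Sidford et al., 2018). Sampling summands according to their largest possible contribution is sensitivity sampling (Langberg and Schulman, 2010). Working on a level set of a lower model comes from Lemaréchal et al. (1995).

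Jambulapati et al. (2023) obtain high accuracy by sparsifying Bregman divergences, building on the iterative refinement of Adil et al. (2019). Their refinement step needs divergences of superlinear growth, which excludes the piecewise linear losses $\psi_\phi$. Dong et al. (2022) do treat nonsmooth sums, but their nearly linear bound counts subgradient queries rather than total time. The new step here is Lemma 8. All menus attain their worst losses, up to rounding, on the same $O(Y^2)$ points, and centering at the average of these points bounds the total loss by the slack. This is where the determinism of $f$ is used: comparing two actions involves only a difference of two coordinates.

Trade-offs between passes and memory go back to the work of Munro and Paterson (1980) on selection. For general linear programs, the streaming version of Clarkson's algorithm by Assadi et al. (2019) has a pass bound proportional to the dimension. For programs of the form (5), Theorem 1 has no such factor, at the price of a logarithmic dependence on the precision.

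The results have three limits. First, the additive polynomial is large: a round stores $\tilde O(\kappa^2Y^6)$ forms, so the running time improves on earlier methods only when $N$ exceeds a fixed power of $Y$. Second, the lower bound uses order $\log(D/\varepsilon)$ post-decision states, and we have not determined the optimal number of sweeps for smaller $Y$. Third, the algorithm is randomized, and we do not know whether a deterministic planner can match it.

## References

Deeksha Adil, Rasmus Kyng, Richard Peng and Sushant Sachdeva. Iterative refinement for $\ell_p$-norm regression. *Proceedings of SODA*, 2019.

Sepehr Assadi, Nikolai Karpov and Qin Zhang. Distributed and streaming linear programming in low dimensions. *Proceedings of PODS*, 2019.

Craig Boutilier, Alon Cohen, Amit Daniely, Avinatan Hassidim, Yishay Mansour, Ofer Meshi, Martin Mladenov and Dale Schuurmans. Planning and learning with stochastic action sets. arXiv:1805.02363, 2018.

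Jan van den Brand, Yin Tat Lee, Yang P. Liu, Thatchaphol Saranurak, Aaron Sidford, Zhao Song and Di Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. *Proceedings of STOC*, 2021.

Sally Dong, Haotian Jiang, Yin Tat Lee, Swati Padmanabhan and Guanghao Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811, 2022.

Thomas Jaksch, Ronald Ortner and Peter Auer. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 11:1563–1600, 2010.

Arun Jambulapati, James R. Lee, Yang P. Liu and Aaron Sidford. Sparsifying generalized linear models. arXiv:2311.18145, 2023.

Yujia Jin, Ishani Karmarkar, Aaron Sidford and Jiayi Wang. Truncated variance reduced value iteration. arXiv:2405.12952, 2024.

Leonid Khachiyan. A polynomial algorithm in linear programming. *Doklady Akademii Nauk SSSR*, 244:1093–1096, 1979.

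Michael Langberg and Leonard Schulman. Universal $\varepsilon$-approximators for integrals. *Proceedings of SODA*, 2010.

Yin Tat Lee, Aaron Sidford and Sam Chiu-wai Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. *Proceedings of FOCS*, 2015.

Claude Lemaréchal, Arkadii Nemirovskii and Yurii Nesterov. New variants of bundle methods. *Mathematical Programming*, 69:111–147, 1995.

J. Ian Munro and Mike Paterson. Selection and sorting with limited storage. *Theoretical Computer Science*, 12:315–323, 1980.

Noam Nisan and Avi Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22:211–219, 1993.

Warren B. Powell. *Approximate Dynamic Programming*. Second edition, Wiley, 2011.

R. Tyrrell Rockafellar and Stanislav Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2:21–41, 2000.

Aaron Sidford, Mengdi Wang, Xian Wu and Yinyu Ye. Variance reduced value iteration and faster algorithms for solving Markov decision processes. *Proceedings of SODA*, 2018.

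Yijun Wan. UCRL with post-decision state: regret analysis. Report, n.d.

Amir Yehudayoff. Pointer chasing via triangular discrimination. *Combinatorics, Probability and Computing*, 29:485–494, 2020.
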